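# Optimality Margin Profiles: A Unified Lower Bound for Solving Linear Systems from Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of solving a linear system whose $n\times n$ matrix is hidden and can be probed only through adaptively chosen linear measurements. Reading the matrix takes $n^2$ measurements, while checking a solution takes only $n$. For polynomially conditioned systems, the existing lower bounds either (i) confine the algorithm to matrix-vector products or (ii) limit its adaptivity. We remove both restrictions and show that every randomized algorithm needs $\Omega(n^2)$ exact real-valued measurements just to halve the residual. The proof groups instances by slacks that resemble the optimality margin, a learning device from inverse linear programming. It also gives the tight bound $\Theta(n^2\log\kappa/\log q)$ when the condition number $\kappa$ is at least a fixed power of $n$ and each query returns an optimal solution of a linear program with at most $q$ vertices. Both lower bounds carry over to zero-sum games.

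## 1 Introduction

Iterative solvers and sketching methods see a matrix only through linear functionals of its entries. The question of which functionals are best for solving a linear system goes back to Rabin (1972) and to Traub and Woźniakowski (1984). Its general form is the following: can some adaptive choice of $o(n^2)$ functionals approximately solve every polynomially conditioned system? To our knowledge this has remained open. We show that the answer is no.

Our tool has a counterpart in inverse linear programming. Sun, Liu and Li (2023) replace an observed optimal solution by its reduced-cost inequalities, which are few in number and linear in the unknown parameter. They learn the parameter by making the slack of these inequalities, the *optimality margin*, large. We follow them in describing optimal solutions by reduced costs, and we use similar margins to construct large families of instances that an algorithm cannot tell apart.

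We first state the problem. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and logarithms are natural unless a base is shown.

**Linear systems from linear measurements**

Let $\mathcal M(n,\kappa)$ be the set of real $n\times n$ matrices whose singular values lie in $[1/\kappa,1]$. A matrix $\Theta\in\mathcal M(n,\kappa)$ is hidden. We call $z$ a *$\tau$-solution* if
$$\|\Theta z-e_n\|\le\tau .$$
The zero vector is a $1$-solution, and the goal is to find a $\frac12$-solution.

A *linear measurement* chooses $Y\in\mathbb R^{n\times n}$ and receives the real number $\langle Y,\Theta\rangle$ exactly. The choice may depend on all earlier answers and on random bits. Computation is free.

**Linear systems from optimal solutions**

Our analysis takes place in a second model. An *LP query* chooses constraints $(A,b)$ and an affine map $c(\cdot)$, and receives an optimal vertex of the linear program
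$$\min\ c(\Theta)^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{1}$$
With $c(\Theta)=\Theta z$, this is the observation used by Sun, Liu and Li, except that the context $z$ is now chosen actively. With two vertices it is a *threshold query*, which compares $\langle Y,\Theta\rangle$ with a given number. Over a simplex it includes the best-response queries of game theory.

The earlier lower bounds fall into three groups.

**Restricting the measurements**

Rabin (1972) shows that an exact solution requires order $n^2$ scalar products with individual rows. For matrix-vector products, Traub and Woźniakowski (1984) and Nemirovsky (1992) treat deterministic algorithms. Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) treat randomized ones.

The closest result to ours is that of Braverman et al., who show that nearly $n$ products are needed at polynomial accuracy. Their argument uses the fact that a few products leave a large corner of a random matrix untouched. One general measurement can involve every such corner. Much of our work goes into finding a corner that stays hidden nonetheless.

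**Restricting the adaptivity**

For general measurements, quadratic lower bounds for spectral problems are known without adaptivity (Li and Woodruff, 2016) and with $o(\log n/\log\log n)$ adaptive rounds (Kacham and Woodruff, 2023). The rank lower bounds of Rashtchian, Woodruff and Zhu (2020) allow adaptivity over finite fields, but are non-adaptive over the reals.

**Communication and memory**

Deciding whether an integer matrix is singular requires quadratic communication (Chu and Schnitger, 1991). That bound concerns exact arithmetic and has no promise on the condition number. Dagan, Kur and Shamir (2019) prove a quadratic memory bound for finding an approximate null vector in one pass over the rows.

## 2 LP Optimality and Main Construction

We place the following conditions on LP queries. Threshold queries and best-response queries can be posed in this form.

**Assumption 1 (Nondegeneracy).**

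(a) Each queried LP has at most $n^3$ variables, a constraint matrix of full row rank, and a nonempty bounded feasible region. In every basic feasible solution, all basic variables are positive.

(b) The oracle breaks ties by a rule that depends only on the set of optimal solutions.

**Lemma 1 (see Luenberger and Ye, 2008).** *Under Assumption 1, a feasible basis $\mathcal B$ with complement $\mathcal N$ gives an optimal solution of (1) if and only if its reduced costs*
$$r=c_{\mathcal N}-A_{\mathcal N}^\top A_{\mathcal B}^{-\top}c_{\mathcal B}$$
*are nonnegative. In that case, the optimal solutions are the feasible $x$ with $x_j=0$ whenever $r_j>0$.*

Each reduced cost is affine in $\Theta$. A transcript of $T$ queries is therefore described, up to ties, by at most $Tn^3$ linear inequalities. This holds even when the queried LPs have exponentially many vertices.

### 2.1 Margin profiles

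Let $K=\{X\in\mathbb R^D: r_l(X)>0\text{ for all }l\}$ be an open polyhedron with at most $M$ inequalities. Scale each affine function $r_l$ to have a unit gradient, and call $r_l(X)$ the $l$-th *margin* of $X$.

Fix an offset $\omega\in[0,1)$. The *margin profile* of $X\in K$ is the integer vector
$$\big(\lfloor\log_2 r_l(X)-\omega\rfloor\big)_l .$$
A *cell* is the set of all points of $K$ with a given profile. It is an intersection of slabs $2^{j_l+\omega}\le r_l<2^{j_l+1+\omega}$, so it is convex. A point $X$ is *central* if every number $\log_2r_l(X)-\omega$ is at distance at least $1/(200M)$ from the integers.

**Lemma 2.** *Let $\theta=1/(400M)$.*

*(a) If $X$ is a central point of a cell $\mathcal C$, then $X+\theta\,\mathrm{cl}(\mathcal C-\mathcal C)\subseteq\mathcal C$.*

*(b) Given finitely many disjoint polyhedra of this kind and a probability measure, there is an offset for which their non-central points have total measure at most $1/100$.*

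Thus any displacement that occurs somewhere in a cell can be applied at a typical point, after scaling by $\theta$, without changing the transcript.

### 2.2 The hard instances

Let $k$ be even and let $\delta\in(0,1)$. Draw $P\in\mathbb R^{2k\times k}$ and $R\in\mathbb R^{k\times2k}$ with entries uniform on $(-\frac12,\frac12)$, and draw $G\in\mathbb R^{k\times k}$ with standard Gaussian entries. All entries are independent. Set
$$S=RP+\delta G,\qquad X=(P,R,S)\in\mathbb R^{5k^2},$$
and let $\mu$ be the law of $X$. It has a density, and $G=(S-RP)/\delta$ is a function of $X$. The system to be solved is
$$\begin{pmatrix}I&P\\R&S\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}0\\\delta e_1\end{pmatrix}. \tag{2}$$

Let $\mathcal X$ be the box $|P_{ij}|,|R_{ij}|<\frac12$, $|S_{ij}|<k$, and put $\eta=k^{-9}$ and $\gamma=\delta k^{-11}$. A pair $(u,v)$ is *valid* for $X$ if
$$X\in\mathcal X,\qquad\|v\|\le k^2,\qquad\|u+Pv\|_\infty\le\gamma,\qquad\|Ru+Sv-\delta e_1\|_\infty\le\gamma. \tag{3}$$
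For a fixed pair, these are linear inequalities in $X$.

We have the identity $\delta(Gv-e_1)=(Ru+Sv-\delta e_1)-R(u+Pv)$. For $k\ge4$ and $X\in\mathcal X$, the two residual bounds in (3) therefore imply
$$\|Gv-e_1\|\le\sqrt k\,(k+1)\gamma/\delta\le\eta. \tag{4}$$

### 2.3 Interpreting the construction

First, solving (2) amounts to solving $Gv=e_1$, but $G$ is masked by the product $RP$. A small change of $G$ can be offset by a change of $P$ unless the algorithm knows much of $R$ accurately. We show that in a typical cell, a block of $G$ with more than half the rows and columns can be resampled unnoticed. Marsden et al. (2022) hide one problem behind the null space of another in a similar spirit.

Second, resampling this block makes $G$ nearly singular with probability of order at least $\eta$, and the output remains valid. However, a nearly singular $G$ has a short approximate solution of $Gv=e_1$ only if a second coincidence occurs. The two events together have probability $O(k^8\eta^2)$, which is much smaller than $\eta$. This comparison follows the pattern of corruption arguments in communication complexity (Razborov, 1992).

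Lastly, it matters that the reduced costs are few. Both $\theta$ and the number of cells deteriorate with $M$, so the argument would fail if an optimal vertex had to be compared with exponentially many competitors.

## 3 Theoretical Analysis

All constants below are absolute. The proofs are in Appendix A.

### 3.1 A bound on polyhedral partitions

**Proposition 1.** *There is a constant $C_0$ with the following property. Let $k\ge C_0$ be even, let $H=\max\{k,M,\log(1/\delta)\}$, and suppose $\delta\le H^{-C_0}$. Let $K_1,\dots,K_L$ be pairwise disjoint open polyhedra with at most $M$ inequalities each. Suppose that each $K_i$ has a pair $(u_i,v_i)$ that is valid for all of its points. If $\mu(\bigcup_iK_i)\ge\frac14$, then*
$$L>\delta^{-k^2/10}.$$

The proposition makes no reference to an algorithm. It applies to any query model whose transcripts are described by a moderate number of linear inequalities.

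### 3.2 LP queries

**Proposition 2.** *There is a constant $C_1$ such that the following holds for $n\ge C_1$, $\kappa\ge n^{C_1}$ and $q\ge2$. Suppose a randomized algorithm makes at most $T$ LP queries, each satisfying Assumption 1 and having at most $q$ vertices. If it returns a $\frac34$-solution with probability at least $\frac13$ for every $\Theta\in\mathcal M(n,\kappa)$, then*
$$T\ge\frac{n^2\log\kappa}{320\log q}.$$
*Conversely, for $2\le q\le2^{n^2}$, a deterministic algorithm finds a $\frac12$-solution with $O(n^2\log\kappa/\log q)$ such queries.*

An approximate solution can be written with $O(n\log\kappa)$ bits. Finding one nevertheless requires, up to a constant factor, as many bits of feedback as learning every entry of $\Theta$ to precision $1/\kappa$.

### 3.3 Exact linear measurements

The next proposition is our main result.

**Proposition 3.** *There are constants $C_2$ and $c_2>0$ such that the following holds for $n\ge C_2$ and $\kappa\ge n^{C_2}$. Suppose a randomized algorithm makes at most $T$ adaptive exact linear measurements. If it returns a $\frac12$-solution with probability at least $\frac12$ for every $\Theta\in\mathcal M(n,\kappa)$, then*
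$$T\ge c_2n^2 .$$

Since $n^2$ measurements determine $\Theta$, the complexity is $\Theta(n^2)$. The proof simulates each real-valued answer with $O(\log n)$ threshold queries. The factor $\log\kappa$ in Proposition 2 pays for this simulation, so no logarithm is lost.

### 3.4 Zero-sum games

For a payoff matrix $\Pi\in[-1,1]^{d\times d}$, a mixed strategy $y$ of the minimizing player is *$\varepsilon$-optimal* if $\max_i(\Pi y)_i$ exceeds the value of the game by at most $\varepsilon$. A *best-response query* submits a mixed strategy of either player and receives a pure best response of the other.

**Proposition 4.** *There is a constant $C_3$ such that the following holds for $d\ge C_3$ and $0<\varepsilon\le d^{-C_3}$. A randomized algorithm that finds an $\varepsilon$-optimal strategy with probability at least $\frac12$ in every such game needs*

- *$\Omega(d^2)$ queries if it uses exact linear measurements of $\Pi$;*
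- *$\Omega(d^2\log(1/\varepsilon))$ queries if it uses threshold queries;*
- *$\Omega(d^2\log(1/\varepsilon)/\log d)$ queries if it uses best-response queries.*

The first two bounds are matched by reading the entries. They extend to arbitrary functionals a line of work on matrix-vector queries to games (Hadiji et al., 2023; Wu and Fang, 2026). The third concerns the model of Goldberg and Marmolejo-Cossío (2018). It does not follow from the communication bound of Göös and Rubinstein (2018) for general-sum games, because either player of a zero-sum game knows the whole game.

## 4 Discussions

Why does a simpler argument not suffice? A proposed solution can be verified with $n$ measurements. Likewise, almost all of the measure $\mu$ is covered by $(k/\delta)^{O(k)}$ overlapping polyhedra of the form (3), one for each $(u,v)$ in a fine grid. An argument that only bounds the set of instances sharing a solution therefore cannot give a quadratic bound. Our proof uses the fact that different transcripts correspond to *disjoint* sets of instances.

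Some restriction on $\kappa$ is necessary. Conjugate gradients on the normal equations halves the residual with $O(n\kappa)$ measurements, so Proposition 3 fails for $\kappa=o(n)$. We have not optimized the exponent $C_2$.

**Concluding remarks.** Reduced costs turn a transcript into a polyhedron with few facets, and their margins show how far a typical instance can move inside it. This determines the adaptive measurement complexity of general linear systems whose condition number is a sufficiently large polynomial. We do not settle whether $\min\{n\kappa,n^2\}$ is the right order for every $\kappa$. Our instances are also nonsymmetric, so the positive definite case is not covered.

## Appendix A. Proofs

We use the following classical facts. A *symmetric body* is a compact convex set with nonempty interior that is symmetric about the origin. Its polar is $\Omega^\circ=\{y:\langle y,x\rangle\le1\text{ for all }x\in\Omega\}$. We write $\mathbb B$ for the Euclidean unit ball.

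- **(F1)** Among parallel sections of a symmetric body, the one through the origin has the largest volume (Brunn).
- **(F2)** A symmetric body satisfies $\Omega^{\circ\circ}=\Omega$. It also satisfies $\mathrm{vol}(\Omega)\,\mathrm{vol}(\Omega^\circ)\le\mathrm{vol}(\mathbb B)^2$ (Blaschke–Santaló).
- **(F3)** A polynomial $f$ of degree at most $j$ satisfies $|f'(0)|\le2j^2\max_{[0,1]}|f|$ (Markov).
- **(F4)** An arrangement of $h$ hyperplanes in $\mathbb R^D$ has at most $(2h+1)^D$ faces of all dimensions.
- **(F5)** A standard Gaussian vector of dimension at most $k^2$ has norm greater than $10k$ with probability at most $e^{-k^2}$.

### A.1 Proof of Lemma 2

Let $\xi=1/(200M)=2\theta$.

(a) Fix $l$, and let $[a,2a)$ be the range allowed for $r_l$ in the cell. A displacement in $\theta\,\mathrm{cl}(\mathcal C-\mathcal C)$ changes $r_l$ by at most $\theta a$. Centrality gives $2^\xi a\le r_l(X)\le2^{1-\xi}a$. Hence $r_l(X)$ is at distance at least $(2^\xi-1)a>\theta a$ from both endpoints, and the displaced point has the same profile.

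(b) For uniform $\omega$, a fixed point is non-central with probability at most $2\xi M=1/100$. Averaging over the point gives the claim. ∎

### A.2 Proof of Proposition 1

Throughout, $k$ is sufficiently large. The box $\mathcal X$ has diameter at most $3k^2$, and $\|P\|,\|R\|\le k$. We begin by showing that very small margins are rare.

**Lemma 3.** *If $r$ is affine with a unit gradient, then $\mu(0<r<t)\le10k^2t/\delta$ for all $t>0$.*

*Proof.* Write the gradient as $(a^P,a^R,a^S)$. Suppose first that $\|a^S\|\ge1/(10k^2)$. Given $P$ and $R$, the variable $r(X)$ is Gaussian with standard deviation at least $\delta/(10k^2)$, and the claim follows.

Otherwise, one of the $4k^2$ entries of $(a^P,a^R)$ has absolute value at least $1/(3k)$. Fix all variables in $(P,R,G)$ except the corresponding entry of $P$ or $R$. Then $r(X)$ is affine in that entry. Its slope is an entry of $a^P+R^\top a^S$ or of $a^R+a^SP^\top$, and has absolute value at least $\frac1{3k}-\frac1{10k}\ge\frac1{5k}$. The probability is then at most $5kt$. ∎

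In Lemmas 4–7, $\mathcal C\subseteq\mathcal X$ is a cell with $\mu(\mathcal C)>0$. Define
$$\mathcal D=\mathrm{cl}(\mathcal C-\mathcal C),\qquad\Omega=\{(p,s):(p,0,s)\in\mathcal D\}\subset\mathbb R^{3k^2}.$$
Both sets are symmetric bodies, because $\mathcal C$ is bounded, convex and of positive volume. The set $\Omega$ consists of the displacements that leave $R$ unchanged.

**Lemma 4.** $\mathrm{vol}(\Omega)\ge k^{-O(k^2)}\mu(\mathcal C)^2$.

*Proof.* Let $X,X'$ be independent samples from $\mu$. Then $X-X'\in\mathcal D$ with probability at least $\mu(\mathcal C)^2$. Condition on $R,R',G,G'$, and write $Q=R-R'$ and $p=P-P'$. The matrix $Q$ has rank $k$ almost surely, and
$$S-S'=QP+R'p+\delta(G-G').$$

The joint density of $(p,P)$ is at most the indicator that $P$ lies in its unit cube. Every $k$-dimensional section of the unit cube in $\mathbb R^{2k}$ has volume at most $(2k)^{k/2}$. So the image under $Q$ of Lebesgue measure on that cube has density at most $(2k)^{k/2}\det(QQ^\top)^{-1/2}$.

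Applying this to the $k$ columns of $P$ bounds the conditional density of $(p,S-S')$ by $(2k)^{k^2/2}\det(QQ^\top)^{-k/2}$. By (F1), the section of $\mathcal D$ with middle coordinate $Q$ has volume at most $\mathrm{vol}(\Omega)$. Therefore
$$\mu(\mathcal C)^2\le\mathrm{vol}(\Omega)\,(2k)^{k^2/2}\,\mathbb E\big[\det(QQ^\top)^{-k/2}\big].$$

We have $\det(QQ^\top)^{1/2}=\prod_id_i$, where $d_i$ is the distance from row $i$ of $Q$ to the span of the earlier rows. The rows are independent, have density at most $1$, and have norm at most $\sqrt{2k}$. The span of the earlier rows has codimension at least $k+1$. Conditionally on those rows,
$$\mathbb P(d_i\le t)\le(2t)^{k+1}(2\sqrt{2k})^{k-1}=a\,t^{k+1},\qquad\text{where }a=k^{O(k)}.$$
The conditional expectation of $d_i^{-k}$ is thus at most $1+a\int_1^\infty y^{-(k+1)/k}\,dy=1+ak$. Hence $\mathbb E\prod_id_i^{-k}\le k^{O(k^2)}$, which proves the lemma. ∎

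For a fixed $R$, the displacement $(p,0,s)$ changes $S-RP$ by $s-Rp$. The set of these changes and its polar are
$$\Omega_R=\{s-Rp:(p,s)\in\Omega\},\qquad\Omega_R^\circ=\{W\in\mathbb R^{k\times k}:(-R^\top W,W)\in\Omega^\circ\}.$$
Both are symmetric bodies. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and define
$$m_j=\max_{W\in\Omega_R^\circ}\ \prod_{i\le j}\sigma_i(W),\qquad\Lambda=\frac{\theta}{20k^4\delta}.$$
Then $m_0=1$ and every $m_j$ is positive. We call $R$ *exposed* for the cell if $m_{k/2}>\Lambda^{k/2}$.

**Lemma 5.** $\mu(X\in\mathcal C\text{ and }R\text{ is exposed})\le k^{O(k^2)}\Lambda^{-k^2/3}$.

*Proof.* Let $\mathcal T$ be a maximal $1$-separated subset of $\Omega^\circ$. Since $\Omega\subseteq3k^2\mathbb B$, we have $\mathbb B\subseteq3k^2\Omega^\circ$. A volume comparison, (F2) and Lemma 4 give
$$|\mathcal T|\le\frac{\mathrm{vol}(\Omega^\circ+\frac12\mathbb B)}{\mathrm{vol}(\frac12\mathbb B)}\le(2+3k^2)^{3k^2}\,\frac{\mathrm{vol}(\mathbb B)}{\mathrm{vol}(\Omega)}\le\frac{k^{O(k^2)}}{\mu(\mathcal C)^2}.$$

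Suppose $R$ is exposed, and let $W$ attain $m_{k/2}$. Choose $(\alpha,W_0)\in\mathcal T$ within distance $1$ of $(-R^\top W,W)$. Since $\sigma_i(W)\le1+\sigma_i(W_0)$ and $\|R\|\le k$, we obtain
$$\prod_{i\le k}(1+\sigma_i(W_0))>\Lambda^{k/2},\qquad\|R^\top W_0+\alpha\|\le2k. \tag{5}$$

Now fix a point of $\mathcal T$ that satisfies the first inequality in (5). We bound the probability, over $R$, of the second. Express a column of $R$ in the basis of left singular vectors of $W_0$. Its $i$-th coordinate must lie in a fixed interval of length at most
$$\min\Big\{\sqrt k,\ \frac{4k}{\sigma_i(W_0)}\Big\}\le\frac{5k}{1+\sigma_i(W_0)}.$$
The $2k$ columns are independent and have density at most $1$. The probability is therefore at most $\big((5k)^k\Lambda^{-k/2}\big)^{2k}$.

A union bound over $\mathcal T$ gives $\mathbb P(R\text{ is exposed})\le\beta/\mu(\mathcal C)^2$ with $\beta=k^{O(k^2)}\Lambda^{-k^2}$. The measure in the lemma is then at most $\min\{\mu(\mathcal C),\beta/\mu(\mathcal C)^2\}\le\beta^{1/3}$. ∎

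The next lemma finds the hidden block. Its proof is a quantitative form of the argument of Flanders (1962) for spaces of matrices of bounded rank. For subspaces $U,V\subseteq\mathbb R^k$, let $U\otimes V$ be the span of the matrices $yw^\top$ with $y\in U$ and $w\in V$.

**Lemma 6.** *If $R$ is not exposed, there are subspaces $U,V$ with $\dim U=\dim V>k/2$ and a linear map $p:U\otimes V\to\mathbb R^{2k\times k}$ such that*
$$\big(p(Z),\,Rp(Z)+Z\big)\in k^3\Lambda\|Z\|\,\Omega\qquad\text{for all }Z\in U\otimes V.$$

*Proof.* Since $m_0=1$ and $m_{k/2}\le\Lambda^{k/2}$, some $j<k/2$ satisfies $m_{j+1}\le\Lambda m_j$. Let $W$ attain $m_j$, with left singular vectors $y_i$ and right singular vectors $w_i$. Set $U=\mathrm{span}\{y_i:i>j\}$ and $V=\mathrm{span}\{w_i:i>j\}$.

Fix $a,b>j$ and $W'\in\Omega_R^\circ$, and write $(1-t)W+tW'$ in these two bases. Let $g(t)$ be its leading $j\times j$ minor, with $g=1$ if $j=0$. Let $f(t)$ be the minor obtained by adding row $a$ and column $b$.

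A minor of order $i$ is bounded in absolute value by the product of the top $i$ singular values. By convexity of $\Omega_R^\circ$, we have $|g|\le m_j$ and $|f|\le\Lambda m_j$ on $[0,1]$.

At $t=0$, the matrix defining $f$ is diagonal, with entries $\sigma_1(W),\dots,\sigma_j(W)$ and $\lambda=y_a^\top Ww_b$. Hence $|\lambda|\le\Lambda$ and
$$f'(0)=m_j\,(y_a^\top W'w_b-\lambda)+\lambda g'(0).$$
Applying (F3) to $f$ and $g$ gives
$$|y_a^\top W'w_b|\le\big(2(j+1)^2+2j^2+1\big)\Lambda\le k^2\Lambda .$$

This holds for every $W'\in\Omega_R^\circ$, so $y_aw_b^\top\in k^2\Lambda\,\Omega_R$ by (F2). We can thus choose $p_{ab}$ with $(p_{ab},Rp_{ab}+y_aw_b^\top)\in k^2\Lambda\,\Omega$. For $Z=\sum Z_{ab}\,y_aw_b^\top$, define $p(Z)=\sum Z_{ab}\,p_{ab}$. The claim follows from $\sum|Z_{ab}|\le k\|Z\|$. ∎

Let $\mathcal E$ be the event that $\sigma_k(G)\le\eta$ and $\|G\|\le20k$. Let $\mathcal C^*$ be the set of central points of $\mathcal C$ for which $\|G\|\le10k$ and $R$ is not exposed. The last step of the next proof adapts the hidden-corner argument of Braverman et al. (2020).

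**Lemma 7.** $\mu(\mathcal C\cap\mathcal E)\ge\frac\eta4\,\mu(\mathcal C^*)$.

*Proof.* It suffices to prove the inequality conditionally on each $R$ that is not exposed. Take $U,V,p$ from Lemma 6. Decompose $G=G_0+Z$, where $Z$ is the orthogonal projection of $G$ onto $U\otimes V$, and put $P_0=P-\delta p(Z)$. The change of variables $(P,G)\mapsto(P_0,G_0,Z)$ preserves volume. For fixed $(P_0,G_0)$, write $X(Z)$ for the resulting instance.

Since $\mathcal C\subseteq\mathcal X$, the density of $P$ equals $1$ on $\mathcal C$. Hence the conditional probability of any event $\mathcal F\subseteq\mathcal C$ is
$$\iint\mathbb P_Z\big(X(Z)\in\mathcal F\big)\,\varphi(G_0)\,dG_0\,dP_0, \tag{6}$$
where $\varphi$ is the standard Gaussian density on $(U\otimes V)^\perp$ and $Z$ is standard Gaussian on $U\otimes V$.

It is therefore enough to show that $\mathbb P_Z(X(Z)\in\mathcal C\cap\mathcal E)\ge\eta/4$ whenever $X(Z')\in\mathcal C^*$ for some $Z'$. In that case $\|G_0\|,\|Z'\|\le10k$. For $\|Z\|\le10k$, Lemma 6 gives
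$$X(Z)-X(Z')=\delta\big(p(Z-Z'),\ 0,\ Rp(Z-Z')+Z-Z'\big)\in20k^4\delta\Lambda\,\mathcal D=\theta\,\mathcal D .$$
So $X(Z)\in\mathcal C$ by Lemma 2(a). We also have $\|G\|\le20k$ for these $Z$.

It remains to consider $\sigma_k(G)$. The map $y\mapsto G_0^\top y$ sends $U$ into $V^\perp$, which has smaller dimension. Hence some unit vector $y\in U$ satisfies $y^\top G_0=0$. Then $y^\top G=y^\top Z$ is standard Gaussian in $V$ and independent of $(I-yy^\top)G$.

Condition on the latter matrix, and let $w$ be a unit vector in its kernel. Then $\|Gw\|=|y^\top Zw|$ is the absolute value of a centered Gaussian of variance at most $1$. It follows that $\mathbb P_Z(\sigma_k(G)\le\eta)\ge\eta/2$. By (F5),
$$\mathbb P_Z\big(X(Z)\in\mathcal C\cap\mathcal E\big)\ge\eta/2-e^{-k^2}\ge\eta/4 .$$
The lemma now follows from (6). ∎

**Lemma 8.** $\mu(\mathcal E\text{ holds and some pair is valid for }X)\le3200\,\eta/k$.

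*Proof.* Let $(u,v)$ be valid, and let $y$ be a unit vector with $\|y^\top G\|\le\eta$. By (3) and (4),
$$|y_1|\le|y^\top Gv|+\eta\le(k^2+1)\eta .$$
Writing $G_i$ for the rows of $G$, we get
$$\Big\|\sum_{i\ge2}y_iG_i\Big\|\le\eta+20k(k^2+1)\eta\le40k^3\eta .$$

Some $i\ge2$ has $|y_i|\ge1/(2\sqrt k)$. For this $i$, the row $G_i$ lies within distance $t=80k^{7/2}\eta$ of the span of the $k-2$ rows other than $G_1$ and $G_i$.

For each fixed $i$, that distance is distributed as the norm of a standard Gaussian vector in $\mathbb R^2$. It is at most $t$ with probability at most $t^2/2$. A union bound over $i$ gives $3200k^8\eta^2=3200\,\eta/k$. ∎

*Proof of Proposition 1.* Suppose that $L\le\delta^{-k^2/10}$. Discard empty polyhedra and redundant inequalities. Each remaining bounding hyperplane touches the closure of its polyhedron, and that polyhedron lies in $\mathcal X$ by (3). So all margins are at most $3k^2$.

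Choose $\omega$ by Lemma 2(b) and divide each $K_i$ into cells. All the resulting cells are pairwise disjoint.

Let $t_0=\delta/(1000k^2LM)$. By Lemma 3, the points with a margin below $t_0$ have total measure at most $1/100$. Call a cell *relevant* if it has positive measure and contains a point whose margins are all at least $t_0$.

A relevant cell of $K_i$ is a union of faces of the arrangement of the hyperplanes $r_l=2^{j+\omega}$ with $t_0/2\le2^{j+\omega}\le6k^2$. There are $H^{O(1)}$ such hyperplanes, since $\log L\le k^2\log(1/\delta)$. By (F4), the number of relevant cells is at most $L\,H^{O(k^2)}$.

Recall that $1/\Lambda=8000Mk^4\delta$. By Lemma 5, the points of relevant cells whose $R$ is exposed have total measure at most
$$L\,H^{O(k^2)}\,\delta^{k^2/3}\le\big(H^{O(1)}\delta^{7/30}\big)^{k^2}\le\frac1{100},$$
provided $C_0$ is large enough.

Now remove from $\bigcup_iK_i$ these points, the points with a margin below $t_0$, the non-central points, and the points with $\|G\|>10k$. Each of the four sets has measure at most $1/100$, so
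$$\sum_{\mathcal C\text{ relevant}}\mu(\mathcal C^*)\ge\frac14-\frac4{100}>\frac15 .$$

Summing Lemma 7 over these disjoint cells gives $\mu(\mathcal E\cap\bigcup_iK_i)\ge\eta/20$. Every point of $\bigcup_iK_i$ has a valid pair, so Lemma 8 bounds the same measure by $3200\,\eta/k$. This is a contradiction for large $k$. ∎

### A.3 Proof of Proposition 2

*The instances.* Let $k$ be the largest even integer with $3k+1\le n$, so that $k\ge n/4$. Let $\delta=\kappa^{-1/2}$, and define
$$\Theta(X)=k^{-3}\begin{pmatrix}I_{n-3k-1}&0&0&0\\0&I_{2k}&P&0\\0&R&S&-\delta e_1\\0&0&0&\gamma/3\end{pmatrix}.$$
This matrix is affine in $X$.

Let $\mathcal G$ be the event that $X\in\mathcal X$ and $\sigma_k(G)\ge2/k^2$. The entries of $RP$ are at most $k/2$ in absolute value, so $X\in\mathcal X$ whenever $\|G\|\le10k$. If $\sigma_k(G)<2/k^2$, some row of $G$ is within distance $2k^{-3/2}$ of the span of the others, which has probability at most $2/\sqrt k$. Hence $\mu(\mathcal G)\ge0.9$.

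On $\mathcal G$, the largest singular value of $\Theta(X)$ is at most $1$. The factorization
$$\begin{pmatrix}I&P\\R&S\end{pmatrix}=\begin{pmatrix}I&0\\R&I\end{pmatrix}\begin{pmatrix}I&0\\0&\delta G\end{pmatrix}\begin{pmatrix}I&P\\0&I\end{pmatrix}$$
and the block triangular form of $\Theta(X)$ give $\|\Theta(X)^{-1}\|\le k^{O(1)}/\delta\le\kappa$ for large $C_1$. Thus $\Theta(X)\in\mathcal M(n,\kappa)$ on $\mathcal G$.

*From solutions to valid pairs.* Suppose $\mathcal G$ holds and $z$ is a $\frac34$-solution. Write the last $3k+1$ coordinates of $k^{-3}z$ as $(u',v',t)$. The last equation gives $t\ge3/(4\gamma)$. So $(u,v)=(u',v')/t$ satisfies both residual bounds in (3). By (4), $\|v\|\le(1+\eta)k^2/2\le k^2$. Hence $(u,v)$, which depends only on $z$, is valid for $X$.

By averaging, we can fix the random bits so that the algorithm produces a valid pair with $\mu$-probability at least $0.3$.

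*From transcripts to polyhedra.* The resulting deterministic algorithm has at most $q^T$ transcripts. Fix one of positive probability. Consider the reduced costs of all the bases it returns, as affine functions of $X$, and let $K$ be the set where the nonconstant ones are positive. By Lemma 1, and because hyperplanes have measure zero, almost every instance with this transcript lies in $K$.

Conversely, all points of $K$ have the same signs of these reduced costs. By Lemma 1, they have the same set of optimal solutions for each of these queries. By Assumption 1(b) and induction on the queries, they all produce this transcript. The polyhedra of different transcripts are therefore disjoint.

Intersect $K$ with the conditions (3) for the pair determined by the transcript's output, and make all nonconstant inequalities strict. Discard the transcript if its output determines no pair or if a condition that does not depend on $X$ fails. We obtain at most $q^T$ disjoint open polyhedra of total measure at least $0.3$. Each has a valid pair and at most $M=Tn^3+10k^2+6k$ inequalities.

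We may assume $T\le n^2\log\kappa$, since the claim is immediate otherwise. Then $H\le n^{O(1)}\log\kappa$, so $\delta\le H^{-C_0}$ when $C_1$ is large. Proposition 1 gives
$$T\log q\ge\frac{k^2}{10}\log\frac1\delta\ge\frac{n^2\log\kappa}{320}.$$

*The upper bound.* An LP over a product of $w=\lfloor\log_2q\rfloor\le n^2$ two-variable simplices satisfies Assumption 1(a) and answers $w$ threshold queries at once. Bisect the range $[-1,1]$ of every entry $\lceil\log_2(8n\kappa)\rceil$ times, using $\lceil n^2/w\rceil$ LP queries per round. This gives $\hat\Theta$ with $\|\hat\Theta-\Theta\|\le1/(4\kappa)$. The vector $z=\hat\Theta^{-1}e_n$ has norm at most $4\kappa/3$, so $\|\Theta z-e_n\|\le1/3$. ∎

### A.4 Proof of Proposition 3

We add Gaussian noise to limit what one measurement can reveal, a device familiar from lower bounds for sparse recovery (Price and Woodruff, 2013). Let $\kappa_0=n^{C_1}$, and choose $C_2$ large enough that $\kappa\ge4\kappa_0$. By Gram–Schmidt, we may assume that the algorithm's measurements $Y_1,Y_2,\dots$ are orthonormal and that $T\le n^2$.

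Let $\Theta\in\mathcal M(n,\kappa_0)$, let $E$ be a standard Gaussian matrix, and put $\nu=1/(120n\kappa_0)$. Run the algorithm on $(\Theta+\nu E)/2$, and let $z$ be half of its output.

With probability at least $0.99$ we have $\|E\|\le10n$, and so $\nu\|E\|\le1/(12\kappa_0)$. The perturbed input then lies in $\mathcal M(n,4\kappa_0)$. If the algorithm succeeds on it, then $\|(\Theta+\nu E)z-e_n\|\le\frac12$, and hence $\|z\|\le3\kappa_0$. It follows that
$$\|\Theta z-e_n\|\le\frac12+\frac{3\kappa_0}{12\kappa_0}=\frac34 .$$
So $z$ is a $\frac34$-solution for $\Theta$ with probability at least $0.49$.

We now simulate this run with threshold queries to $\Theta$. Since $Y_t$ is a unit vector orthogonal to the earlier measurements, the $t$-th answer is distributed, given the past, as $\frac12(\langle Y_t,\Theta\rangle+\nu g_t)$ with $g_t$ a fresh standard Gaussian.

We have $|\langle Y_t,\Theta\rangle|\le\sqrt n$. Bisection with $O(\log n)$ threshold queries therefore finds a number $a_t$ within $\nu/(100n^2)$ of $\langle Y_t,\Theta\rangle$. We give the algorithm the answer $\frac12(a_t+\nu g_t)$, drawing $g_t$ ourselves.

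Given the same past, the true and simulated answers are within total variation distance $1/(100n^2)$. The two runs can thus be coupled to agree with probability at least $0.99$. The simulation finds a $\frac34$-solution with probability at least $\frac13$ for every $\Theta\in\mathcal M(n,\kappa_0)$.

Proposition 2 with $q=2$ gives $T\cdot O(\log n)\ge C_1n^2(\log n)/320$. Hence $T=\Omega(n^2)$. ∎

### A.5 Proof of Proposition 4

Let $n=\lfloor d/2\rfloor$, $\kappa=1/(4n\varepsilon)$ and $\Gamma=\sqrt n\,\kappa$. For $\Theta\in\mathcal M(n,\kappa)$, index the rows by $(i,s)$ and the columns by $(j,t)$, where $i,j\in[n]$ and $s,t\in\{\pm1\}$. Set
$$\Pi_{(i,s),(j,t)}=\frac s2\Big(t\,\Theta_{ij}-\frac{(e_n)_i}{\Gamma}\Big)\in[-1,1].$$
If $d$ is odd, duplicate one row and one column.

A mixed strategy $y$ of the column player defines a vector $z$ by $z_j=\Gamma\,(y_{(j,+1)}-y_{(j,-1)})$. Every $z$ with $\|z\|_1\le\Gamma$ arises in this way. The row player's best payoff against $y$ is $\|\Theta z-e_n\|_\infty/(2\Gamma)$.

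Since $\|\Theta^{-1}e_n\|_1\le\Gamma$, the game has value $0$. An $\varepsilon$-optimal strategy therefore gives
$$\|\Theta z-e_n\|\le2\sqrt n\,\Gamma\varepsilon=\frac12 .$$

The matrix $\Pi$ is affine in $\Theta$. So a linear measurement or threshold query on $\Pi$ can be answered by one query of the same kind on $\Theta$. A best-response query, with ties broken by the smallest index, is an LP query over a simplex with $d$ vertices.

For large $C_3$, the hypotheses of Propositions 2 and 3 hold, and $\log\kappa\ge\frac12\log(1/\varepsilon)$. The three bounds follow. ∎
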